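# Short Proofs of the Recovery Guarantees for Rescaled Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Ye proved that Rescaled Matching Pursuit (RMP) finds the support of a signal with $k$ nonzero entries from noiseless admissible random measurements, provided that it selects $k$ indices within $L$ iterations. The failure probability is below $4L(d-k)e^{-cN/k}$ for an $N\times d$ matrix independent of the signal. We prove this theorem, with the same bound, from one application of Hölder's inequality and one inclusion of events. The proof simplifies the method of Tropp and Gilbert and retains their auxiliary run of the algorithm. The same inequality gives both error estimates of Li and Ye under the restricted isometry property. When that property has order $2k$, it gives a stronger, geometrically decreasing bound as long as at most $k$ indices have been selected.

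**Keywords:** sparse recovery; rescaled matching pursuit; greedy algorithm; restricted isometry property; admissible matrix

**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

Compressed sensing [1,2] studies how a vector with few nonzero entries can be reconstructed from a small number of linear measurements. A vector $x\in\mathbb R^d$ is called $k$-sparse when $\#\operatorname{supp}(x)\le k$. The data are

$$f=\Phi x,$$

where $\Phi$ is a known $N\times d$ matrix with columns $\varphi_1,\dots,\varphi_d$. We write $\Phi_S$ for the submatrix of columns indexed by $S$. Deterministic guarantees usually rest on the following condition from [3].

**Definition 1.** Let $0<\delta<1$. The matrix $\Phi$ has the restricted isometry property (RIP) with parameters $(k,\delta)$ if every $k$-sparse $z$ satisfies

$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2 .$$

Greedy algorithms repeatedly select the column most correlated with the current residual. DeVore and Temlyakov [4] established convergence rates for the pure and orthogonal greedy algorithms. Petrova [5] showed that rescaling each approximant of the pure algorithm gives the optimal rate $m^{-1/2}$ on the convex hull of the dictionary. For random measurements, Tropp and Gilbert [6] proved that Orthogonal Matching Pursuit (OMP) recovers a fixed sparse signal with high probability. Their central idea is to compare the algorithm with an auxiliary run that sees only the correct columns.

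Li and Ye [7] adapted Petrova's algorithm to sparse recovery under the name Rescaled Matching Pursuit. They proved two error estimates under the RIP [7, Theorems 4 and 5] and a support recovery theorem [7, Theorem 6], which is our main subject. We derive all three from one elementary inequality, Lemma 1 below. None of our proofs relies on a cited result.

- **Support recovery.** The proofs in [6,7] condition on a singular value event, estimate a greedy selection ratio through a lower bound for $\Phi_S^T$ on the range of $\Phi_S$, factor a conditional probability over the incorrect columns, and linearize the product. We keep the auxiliary run and replace these steps by Lemma 1 and a union bound.
- **Signal error.** The proof in [7] passes through the residual estimate, and hence through an orthogonality relation and a lemma on nonlinear recurrences. We use a linear contraction, which needs neither and gives a stronger bound under the same hypotheses.
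- **Residual error.** Here we only condense the known argument of [5,7], and we claim no new proof.

The ingredients have earlier sources. The Hölder estimate behind Lemma 1 goes back to [4], and related estimates underlie the RIP analyses of OMP in [8,9]. Hernández and Vera [10] obtained the correlation bound (2) under the RIP by means of the pseudoinverse, as well as a contraction factor like ours for stagewise pursuits. Fletcher and Rangan [11] compared normalized correlations with a fixed threshold and added the failure probabilities, in an asymptotic analysis of OMP with Gaussian matrices. Our contribution is the shorter route from these ingredients to the theorems of [7].

Section 2 describes the algorithm. Section 3 contains the basic inequality and the error estimates. Section 4 proves the support recovery theorem, and Section 5 concludes.

## 2. The Rescaled Matching Pursuit Algorithm

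We state the algorithm of [7] in a form that records the coefficient vector $x^{(m)}$ of each approximant. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Rescaled Matching Pursuit (RMP)**

**Input:** The matrix $\Phi$, the data $f$ and the sparsity level $k\ge1$.

**Step 1:** Put $x^{(0)}=0$, $f_0=0$, $r_0=f$, $\Lambda_0=\emptyset$ and $m=1$.

**Step 2:** Let $i_m$ be the smallest index maximizing $|\langle r_{m-1},\varphi_i\rangle|$. Compute

$$\theta_m=\langle r_{m-1},\varphi_{i_m}\rangle,\qquad \widehat f_m=f_{m-1}+\theta_m\varphi_{i_m},\qquad s_m=\frac{\langle f,\widehat f_m\rangle}{\|\widehat f_m\|_2^2},$$

with $s_m=0$ if $\widehat f_m=0$, and update

$$x^{(m)}=s_m\big(x^{(m-1)}+\theta_me_{i_m}\big),\quad f_m=s_m\widehat f_m,\quad r_m=f-f_m,\quad \Lambda_m=\Lambda_{m-1}\cup\{i_m\}.$$

**Step 3:** If $\#\Lambda_m<k$, increase $m$ by one and repeat Step 2.

**Output:** The set $\Lambda_m$ and the estimate $\hat x=x^{(m)}$.

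Any other fixed ordering of the indices could be used to break ties. If a residual vanishes, the algorithm stops, the iterates and index sets remain constant, and all later $\theta_m$ are zero. Otherwise, we define the iterates for all $m$ by continuing Step 2, so that the stopped algorithm is an initial segment of this sequence.

By construction,

$$r_m=\Phi\big(x-x^{(m)}\big),\qquad \operatorname{supp}(x^{(m)})\subseteq\Lambda_m,$$

and $f_m$ is the orthogonal projection of $f$ onto $\operatorname{span}\{\widehat f_m\}$.

## 3. Error Bounds for the RMP under the Restricted Isometry Property

The first statement is [7, Theorem 4].

**Theorem 1.** *Let $x$ be $k$-sparse, let $f=\Phi x$, and let $\Phi$ have the RIP with parameters $(k,\delta)$. Then*

$$\|f-f_m\|_2\le\frac{k^{1/2}\|f\|_2}{1-\delta}\,(m+1)^{-1/2},\qquad m\ge0 .$$

In the second statement, the bound on the far right is that of [7, Theorem 5].

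**Theorem 2.** *Let $x$ be $k$-sparse, let $f=\Phi x$, and let $\Phi$ have the RIP with parameters $(2k,\delta)$. If $L\ge1$ and $\#\Lambda_L\le k$, then*

$$\|x-x^{(L)}\|_2\le\frac{\|f\|_2}{(1-\delta)^{1/2}}\left(1-\frac{(1-\delta)^2}{2k}\right)^{L/2}\le\frac{k^{1/2}\|f\|_2}{(1-\delta)^{3/2}}\,(L+1)^{-1/2}.$$

Both theorems, and the theorem of Section 4, come from the following lemma. It does not assume the RIP.

**Lemma 1.** *Let $z$ be $n$-sparse, and suppose that $\|\Phi z\|_2\ge\sigma\|z\|_2$ for some $\sigma>0$. Then, for $m\ge1$,*

$$|\langle r_{m-1},\Phi z\rangle|\le\frac{\sqrt n}{\sigma}\,|\theta_m|\,\|\Phi z\|_2. \tag{1}$$

*In particular, if $z=x-x^{(m-1)}$ satisfies these hypotheses, then*

$$|\theta_m|\ge\frac{\sigma}{\sqrt n}\,\|r_{m-1}\|_2. \tag{2}$$

**Proof of Lemma 1:** Since $|\theta_m|=\max_i|\langle r_{m-1},\varphi_i\rangle|$,

$$|\langle r_{m-1},\Phi z\rangle|\le|\theta_m|\,\|z\|_1\le\sqrt n\,|\theta_m|\,\|z\|_2\le\frac{\sqrt n}{\sigma}\,|\theta_m|\,\|\Phi z\|_2 .$$

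For $z=x-x^{(m-1)}$ we have $\Phi z=r_{m-1}$, which gives (2). $\square$

The error estimates also use the decrease of the residual. If $\|\varphi_i\|_2^2\le1+\delta$ for all $i$, as the RIP guarantees, then

$$\|r_m\|_2^2\le\|f-\widehat f_m\|_2^2=\|r_{m-1}\|_2^2-\big(2-\|\varphi_{i_m}\|_2^2\big)\theta_m^2\le\|r_{m-1}\|_2^2-(1-\delta)\theta_m^2. \tag{3}$$

**Proof of Theorem 1:** Put $a_j=\|r_j\|_2^2$ and $B=k\|f\|_2^2/(1-\delta)^2$. We may assume $a_m>0$, so that $a_0\ge\dots\ge a_m>0$ by (3). Since $r_{j-1}\perp f_{j-1}$, we have $a_{j-1}=\langle r_{j-1},\Phi x\rangle$. Thus (1) with $z=x$, followed by (3), gives

$$a_{j-1}a_j\le a_{j-1}^2\le B(1-\delta)\theta_j^2\le B(a_{j-1}-a_j),\qquad 1\le j\le m .$$

Hence $B/a_j\ge B/a_{j-1}+1$. As $B/a_0\ge1$, we obtain $B/a_m\ge m+1$. $\square$

The passage to reciprocals is standard; see, for example, [12, Lemma 2.1]. The next proof is independent of Theorem 1.

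**Proof of Theorem 2:** Put $\eta=(1-\delta)^2/(2k)$. For $1\le m\le L$, the vector $x-x^{(m-1)}$ is $2k$-sparse, whether or not the selected indices are correct. By (2) with $n=2k$ and $\sigma^2=1-\delta$, and by (3),

$$\|r_m\|_2^2\le(1-\eta)\|r_{m-1}\|_2^2 .$$

The vector $x-x^{(L)}$ is also $2k$-sparse, so

$$(1-\delta)\|x-x^{(L)}\|_2^2\le\|r_L\|_2^2\le(1-\eta)^L\|f\|_2^2 .$$

This is the first inequality. The function $t(1-t)^L$ attains its maximum on $[0,1]$ at $t=1/(L+1)$, whence

$$\eta(1-\eta)^L\le\frac{(1+1/L)^{-L}}{L+1}\le\frac1{2(L+1)} .$$

Dividing by $\eta$ gives the second inequality. $\square$

## 4. Support Recovery from Admissible Measurements

We use the class of random matrices introduced in [6], with the labels and constants of [7].

**Definition 2.** A random $N\times d$ matrix $\Phi$ is admissible for sparsity $k$, with constants $C_3,C_4>0$, if it has the following properties.

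(M1) Its columns are independent.

(M2) Every column satisfies $\mathbb E\|\varphi_j\|_2^2=1$.

(M3) Whenever $u_1,\dots,u_k$ have Euclidean norm at most $1$ and a column $\varphi$ is independent of $(u_1,\dots,u_k)$,

$$\operatorname{Prob}\Big\{\max_m|\langle\varphi,u_m\rangle|>\varepsilon\Big\}\le2k\,e^{-C_3\varepsilon^2N}\qquad\text{for all }\varepsilon>0 .$$

(M4) For each fixed set $S$ of $k$ indices, the $k$th largest singular value of $\Phi_S$ satisfies

$$\operatorname{Prob}\{\sigma_k(\Phi_S)<1/2\}\le e^{-C_4N}.$$

By letting the threshold increase to $\varepsilon$, we may replace "$>\varepsilon$" by "$\ge\varepsilon$" in (M3). We now state [7, Theorem 6] with an explicit constant.

**Theorem 3.** *Let $1\le k<d$ and fix an integer $L\ge k$. Let $x\in\mathbb R^d$ be $k$-sparse, let $\Phi$ be admissible for sparsity $k$ and independent of $x$, and let $f=\Phi x$. Let $S$ be the support of $x$, completed if necessary to $k$ elements by the smallest unused indices. With $c=\min\{C_3/4,\,C_4\}$,*

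$$\operatorname{Prob}\{\Lambda_L\subseteq S\}>1-4L(d-k)e^{-cN/k}.$$

*On this event, if the RMP selects $k$ distinct indices within $L$ iterations, its output set is $S$.*

As in the proof in [7], the probability is that of making no incorrect selection in $L$ iterations, and it is not conditioned on the number of indices selected. That proof takes $x$ to have exactly $k$ nonzero entries, in which case $S=\operatorname{supp}(x)$.

**Proof of Theorem 3:** By independence, we may regard $x$ as fixed. Following [6], consider the run in which the maximum in Step 2 is taken over $S$ only. Let $u_0,\dots,u_{L-1}$ be its first $L$ residuals, each nonzero one scaled to unit length. These vectors are functions of $\Phi_S$. We claim that

$$\{\Lambda_L\not\subseteq S\}\subseteq\Big\{\sigma_k(\Phi_S)<\frac12\Big\}\cup\bigcup_{j\notin S}\Big\{\max_{0\le m<L}|\langle\varphi_j,u_m\rangle|\ge\frac1{2\sqrt k}\Big\}. \tag{4}$$

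Suppose that $\sigma_k(\Phi_S)\ge1/2$, and let $m\le L$ be the first iteration at which the actual run selects an index $j\notin S$. The two runs agree before this iteration, so $u_{m-1}=r_{m-1}/\|r_{m-1}\|_2$. Since $x-x^{(m-1)}$ is supported in $S$, inequality (2) gives

$$|\langle\varphi_j,u_{m-1}\rangle|=\frac{|\theta_m|}{\|r_{m-1}\|_2}\ge\frac1{2\sqrt k}.$$

This proves (4).

Each $\varphi_j$ with $j\notin S$ is independent of $(u_0,\dots,u_{L-1})$. Apply (M3) to these vectors in $\lceil L/k\rceil$ groups of $k$, padding the last group with zeros. Since $2k\lceil L/k\rceil\le2(L+k-1)\le4L-2$, the union bound in (4) and (M4) yield

$$\operatorname{Prob}\{\Lambda_L\not\subseteq S\}\le e^{-C_4N}+(4L-2)(d-k)e^{-C_3N/(4k)}<4L(d-k)e^{-cN/k}.\qquad\square$$

The grouping is needed because (M3) concerns $k$ vectors; in [7] it is applied directly to $L$ vectors. Our proof does not use (M2). From (M1) it uses only that each column outside $S$ is independent of $\Phi_S$, so these columns may depend on one another arbitrarily.

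Theorem 3 does not say when $k$ indices will have been selected. For columns of unit length, as in a Bernoulli matrix, the contraction from Section 3 answers this question.

**Corollary 1.** *In Theorem 3, suppose that all columns of $\Phi$ have unit length and that $x$ is fixed with exactly $k$ nonzero entries. Put $\mu=\min_{i\in S}|x_i|$. If $L>8k\ln(2\|x\|_1/\mu)$, then with probability exceeding $1-4L(d-k)e^{-cN/k}$ the RMP stops within $L$ iterations and outputs $\operatorname{supp}(x)$.*

**Proof of Corollary 1:** The preceding proof bounds the probability of the right side of (4). Outside that event, $\sigma_k(\Phi_S)\ge1/2$ and $\Lambda_L\subseteq S$. Then (2), and (3) with $\delta=0$, give $\|r_m\|_2^2\le\big(1-\frac1{4k}\big)\|r_{m-1}\|_2^2$ for $m\le L$. Since $\|f\|_2\le\|x\|_1$,

$$\|x-x^{(L)}\|_2\le2\|r_L\|_2\le2e^{-L/(8k)}\|x\|_1<\mu .$$

Hence $x^{(L)}$ is nonzero at every index of $S$, and $\Lambda_L=S$. $\square$

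## 5. Conclusions

The three guarantees of Li and Ye follow from pairing the residual with a sparse vector. Pairing it with the signal gives the known proof of the residual estimate. Pairing it with the current coefficient error gives a lower bound on the correlation of the selected column. Under the RIP of order $2k$, this bound forces geometric decay while at most $k$ indices have been selected. For admissible matrices, it shows that, unless $\Phi_S$ has a small singular value, the first incorrect column must be strongly correlated with one of $L$ vectors independent of it. A union bound then proves the support recovery theorem.
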